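# The Cost of Sampling from Generalized Scores of Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized score of a discrete distribution is determined by its singleton conditionals. Discrete diffusion models learn these at all noise levels and sample by evaluating them repeatedly. Published worst-case guarantees need a number of evaluations at least linear in the dimension $d$. We show that the optimal exponent is $1/2$. First, for every irreducible noise process on a fixed alphabet, $d^{1/2+o(1)}$ evaluations suffice to sample an arbitrary distribution at any fixed positive noise level. The score needs only inverse-polynomial accuracy in mean square. With a repetition code, the same bound holds for the noiseless distribution, over any alphabet of polynomial size. Second, no coordinatewise noise process achieves a smaller exponent, and uniform noise on $m$ symbols needs $\min\{\sqrt{md},d\}$ evaluations up to logarithmic factors.

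## 1 Introduction

A model of high dimensional data is useful only if one can both fit it and compute with it. Score matching [Hyv05] removes the partition function from the fitting step. Lyu [Lyu09] added two ideas: score matching is tied to maximum likelihood through the scale space of noisy densities, and it extends to discrete data when the gradient is replaced by a marginalization operator. The two ideas meet in discrete diffusion models [AJH+21, CBD+22, SYD+23, LME24]. These learn the generalized score throughout a discrete scale space, and then sample by moving from coarse scales to fine ones. Each evaluation of the score is a pass through a large network, so the number of evaluations measures the cost of a sample.

For Gaussian noise, this number is now known to be about $\sqrt d$ when the score is accurate enough [XP26, WZ26, Set26]. Two questions remain for discrete data. First, the general guarantees [CY24, DHW26] use at least about $d$ evaluations, which is no better than producing one coordinate at a time. Chen and Wang [CW26] obtain $\tilde O(\sqrt d)$ under uniform noise for random empirical measures. Is such a saving possible for every distribution? Second, many diffusion kernels are available on a finite alphabet. Which should be used?

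We address both questions. We give a sampler that uses $d^{1/2+o(1)}$ evaluations for every irreducible kernel, with no assumption on the data. We then prove a lower bound for all coordinatewise kernels, in terms of a single variance of the kernel. Together, the results show that bit flips on a redundant binary encoding attain the optimal exponent. Masking, and uniform noise on a large alphabet, need nearly $d$ evaluations.

Section 2 gives the background. Section 3 constructs and analyzes the sampler. Section 4 proves the lower bound. Section 5 treats noiseless data and compares the sampler with earlier ones, and Section 6 states what remains open.

## 2 Background

Let $p$ be a distribution on $\mathcal A^d$, where $|\mathcal A|=m\ge2$ and $d\ge 2$. We write $y^{i\to c}$ for $y$ with its $i$th coordinate set to $c$. For a real number $x$, we write $x^\pm=\max(\pm x,0)$.

### 2.1 Scale space for discrete data

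Let $Q$ be the generator of an irreducible Markov chain on $\mathcal A$, with stationary law $\pi$. An *edge* is a pair $e=(a,b)$ with $a\ne b$ and $q_e:=Q(a,b)>0$. We scale time so that $\sum_e q_e=1$, and put $K_t=\exp(tQ)$. Draw $X\sim p$ and run the chain independently in each coordinate. The result $Y^t$ has density

$$p_t(y)=\sum_x p(x)\prod_i K_t(x_i,y_i).$$

The marginalization operator of [Lyu09] is $\mathcal M_if(y)=\sum_c f(y^{i\to c})$. Its generalized score $\mathcal M_ip_t/p_t$ is the reciprocal of a *singleton conditional*,

$$s_i^t(c\mid y)=\frac{p_t(y^{i\to c})}{\mathcal M_ip_t(y)},$$

taken at $c=y_i$. The vector $s_i^t(\cdot\mid y)$ does not depend on $y_i$.

**Definition 1.** *A score model is a function that maps $(t,y)$ to vectors $\hat s_i^t(\cdot\mid y)$, $i=1,\dots,d$. One call is an* evaluation. *The model is $\eta$-accurate if, at every scale $t$ under consideration,*

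$$E\sum_{i=1}^d\big\|\hat s_i^t(\cdot\mid Y^t)-s_i^t(\cdot\mid Y^t)\big\|_2^2\le\eta .$$

This is the squared loss on singletons in [Lyu09, Eq. (16)]. It places essentially no constraint on the model at atypical points. A sampler knows the kernel, but has access to $p$ only through the model.

### 2.2 Scores and probability flow

Fix $t$ and abbreviate $s_i(c)=s_i^t(c\mid y)$. For $e=(a,b)$, define

$$F_{e,i}(r,u)=\big(1_{\{y_i=a\}}-1_{\{y_i=b\}}\big)\,\frac{r\,s_i(b)-u\,s_i(a)}{s_i(y_i)}.\tag{1}$$

Suppose that coordinate $i$ jumps from $b$ to $a$ at rate $r$, and from $a$ to $b$ at rate $u$, where the pair $(r,u)$ is the same at $y^{i\to a}$ and $y^{i\to b}$. Then $p_t(y)F_{e,i}(r,u)$ is the net flow of probability into $y$. In particular, the forward equation reads

$$\frac{\partial_tp_t}{p_t}=\sum_{e,i}F_{e,i}(0,q_e).\tag{2}$$

The function $F_{e,i}$ is linear in $(r,u)$, and it vanishes when $r/u=s_i(a)/s_i(b)$.

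## 3 Sampling with $d^{1/2+o(1)}$ Evaluations

Fix a final scale $t_0\in(0,1]$, and let $\kappa\in(0,1/2]$ be the smallest entry of $K_{t_0}$. For $t\ge t_0$, all entries of $K_t$ and of $s_i^t$ are at least $\kappa$. We clip the entries of the score model to $[\kappa,1]$, which can only reduce its error.

**Theorem 1.** *There is a constant $C$, depending only on $Q$, such that the following holds for every integer $J\ge1$ and every $\varepsilon\in(0,1/2]$. There is a sampler which, for every $p$ and every $\eta$-accurate score model with $\eta\le(\kappa^J\varepsilon/d)^C$, has output within $\varepsilon$ of $p_{t_0}$ in total variation. Its expected number of evaluations is at most*

$$\kappa^{-CJ}\,d^{\frac12+\frac1{2J}}\,\log^{3/2}(d/\varepsilon).$$

*In particular, for fixed $t_0$, the choice $J=\lceil\sqrt{\log d}\,\rceil$ gives*

$$\sqrt d\,\exp\!\big(O(\sqrt{\log d})\big)\,\log^{3/2}(d/\varepsilon)$$

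*evaluations, with required accuracy $(\varepsilon/d)^{O(1)}$.*

The proof uses three lemmas, which are proved in the Appendix. The first says that, on average over scales, extra noise changes the singletons only a little.

**Lemma 1.** *Let $t_k=t_0+k\Delta$ and $\tau=n\Delta$. For every $i$ and every $H>0$,*

$$\Delta\sum_{k=1}^nE\big\|s_i^{t_k}(\cdot\mid Y^{t_k})-s_i^{t_k+H}(\cdot\mid Y^{t_k+H})\big\|_\infty^2\le 2m(H+\Delta)+2\tau H^2 .$$

The second says that the net flow of many jumps is governed by the $\ell_2$ norm of their rates, provided that the jumps do not change the rates.

**Lemma 2.** *Fix $t\ge t_0$, an edge $e=(a,b)$ and a set $T$ of coordinates. For $i\in T$, let $\alpha_i(y),\beta_i(y)\ge0$ be unchanged when any coordinate in $T$ is switched between $a$ and $b$. Put*

$$\sigma=\sum_{i\in T}F_{e,i}(\alpha_i,\beta_i),\qquad V=\kappa^{-1}\Big(\sum_{i\in T}(\alpha_i+\beta_i)^2\Big)^{1/2}.$$

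*Then, under $p_t$ and for $L\ge1$,*

$$E|\sigma|\le EV,\qquad E(\sigma-LV)^+\le \exp(-L^2/2)\,EV .$$

*The same bounds hold for $\sigma=\partial_tp_t/p_t$, with $V=\sqrt d/\kappa$.*

The third lets us analyze a Markov chain by checking an approximate balance equation.

**Lemma 3.** *Consider a finite Markov chain with initial law $\nu$ and transition matrix $P$, where the rows of halting states are zero. For a measure $\mu\ge 0$, define its* defect *to be $\sum_v(\nu+\mu P-\mu)(v)^+$. One can define a random time, possibly infinite, at which the run is* marked, *such that:*

- *the probability of being marked is at most the defect;*
- *the expected number of visits to each state $v$ before that time is at most $\mu(v)$.*

In the rest of this section, $f\lesssim g$ means $f\le\kappa^{-C'J}g$ for some $C'$ depending only on $Q$. Since $\kappa\le1/2$, this notation absorbs constants and fixed powers of $J$.

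### 3.1 A multiscale decomposition of the reverse flow

We split the flow that reverses Eq. (2) into pieces covered by Lemma 2.

**Blocks.** Let $N=\max\{\lceil d^{1/J}\rceil,\lceil3/\min_eq_e\rceil\}$, so that $d\le N^J\lesssim d$. Give each coordinate an independent uniform word in $\{1,\dots,N\}^J$.

A *block* of depth $j\in\{1,\dots,J\}$ is a pair $\omega=(e,w)$, where $e$ is an edge and $w$ is a word of length $j$. Let $T_\omega$ be the set of coordinates whose words begin with $w$. We arrange the blocks in a tree. The root $o$ has all blocks of depth 1 as children. The children of $(e,w)$ extend $w$ by one letter. A block $(e,w)$ of depth $J$ has one *leaf* $(e,i)$ for each of its coordinates, and we set $T_{(e,i)}=\{i\}$. The root and the blocks are the *internal* nodes.

**Probes.** For $e=(a,b)$, let $\phi_e:\mathcal A\to\mathcal A$ send $a$ to $b$ and fix all other symbols. The chain $Q$ can be run by applying each $\phi_e$ at the rings of a Poisson clock of rate $q_e$. Running it for time $H$ gives a random map $\Phi$ with $\Phi(c)\sim K_H(c,\cdot)$.

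For a block $\omega=(e,w)$ of depth $j$, take $H=3N^{-j}/q_e\le1$. There is exactly one ring, and it is of type $e$, with probability $q_eH\exp(-H)\ge N^{-j}$. Hence the law of $\Phi$ is a mixture of $\phi_e$, with weight $N^{-j}$, and a remainder law. Set $\Phi_{\omega,l}=\phi_e$ for $l\in T_\omega$, and draw $\Phi_{\omega,l}$ independently from the remainder law for $l\notin T_\omega$. The words and maps are drawn once, before sampling starts.

The *probe* of $\omega$ at $y$ is $z_\omega(y)=(\Phi_{\omega,l}(y_l))_{l=1}^d$. It has two properties.

- **(P1)** Switching a coordinate of $T_\omega$ between $a$ and $b$ changes neither the probe of $\omega$ nor that of any block above it.
- **(P2)** Over the random words and maps, $(Y^t,z_\omega(Y^t))$ has the law of $(Y^t,Y^{t+H})$. Conditioning on $i\in T_\omega$ affects only the $i$th coordinate of the probe.

**Rates.** Fix $(t,y)$, an edge $e=(a,b)$ and a coordinate $i$. Let $\omega$ be the block of depth $j$ above the leaf $(e,i)$. We predict the ratio $\rho_i=s_i^t(a\mid y)/s_i^t(b\mid y)$ by

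$$\rho_{j,i}=\frac{\hat s_i^{t+H}(a\mid z_\omega(y))}{\hat s_i^{t+H}(b\mid z_\omega(y))}\in[\kappa,1/\kappa].$$

The dependence on $e$ is suppressed. Starting from $\rho_{0,i}=0$ and $(r_{0,i},u_{0,i})=(0,q_e)$, put

$$u_{j,i}=u_{j-1,i}\max\{1,\rho_{j-1,i}/\rho_{j,i}\},\qquad r_{j,i}=\rho_{j,i}u_{j,i}.$$

Let $(\alpha_{j,i},\beta_{j,i})=(r_{j,i}-r_{j-1,i},\,u_{j,i}-u_{j-1,i})$. This increment equals

$$u_{j-1,i}\,\Big((\rho_{j,i}-\rho_{j-1,i})^+,\ (\rho_{j,i}-\rho_{j-1,i})^-/\rho_{j,i}\Big).$$

So both increments are nonnegative. Since $u_{j,i}\le\kappa^{-2(j-1)}$ for $j\ge1$, we also have

$$r_{j,i},\,u_{j,i}\le\kappa^{-2J},\qquad \alpha_{j,i}+\beta_{j,i}\le\kappa^{-2J}|\rho_{j,i}-\rho_{j-1,i}|.\tag{3}$$

**Surpluses.** We assign a *surplus* to the root, to each block $\omega=(e,w)$ of depth $j$, and to each leaf:

$$\sigma_o=\sum_{e,i}F_{e,i}(0,q_e),\qquad \sigma_\omega=\sum_{i\in T_\omega}F_{e,i}(\alpha_{j,i},\beta_{j,i}),\qquad \sigma_{(e,i)}=-F_{e,i}(r_{J,i},u_{J,i}).$$

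By Eq. (2) and (P1), Lemma 2 applies to every internal node $\omega$. Let $V_\omega$ be the corresponding value of $V$.

Let $A_\omega$ be the sum of the surpluses of $\omega$ and all its descendants. The sum telescopes by linearity of $F$. If $\omega$ has edge $e$ and depth $j$, where leaves have depth $J+1$, then

$$A_\omega=-\sum_{i\in T_\omega}F_{e,i}(r_{j-1,i},u_{j-1,i}),\qquad\text{and}\qquad A_o=0.\tag{4}$$

Thus the total surplus of a subtree can be computed without any probe inside it.

We write $\hat\sigma$ and $\hat A$ for the same quantities with $\hat s_i^t(\cdot\mid y)$ in place of $s_i$ in Eq. (1). Eq. (4) holds for them too.

### 3.2 The sampler

The parameters $L\ge1$, $\Delta$ and $n$ are chosen below. Let $t_k=t_0+k\Delta$. A state of the sampler is a triple $(k,y,\omega)$, with $\omega$ internal, together with one of two modes, *moving* or *routing*. All quantities are taken at $(t_k,y)$. The sampler starts in moving mode at $(n,y,o)$, with $y\sim\pi^{\otimes d}$. It outputs $y$ when $k$ reaches 0.

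**Moving.** Exactly one of the following occurs.

1. With probability $\Delta LV_\omega$, evaluate the score at $(t_k,y)$. Then change to routing mode with probability $\min\{1,\hat\sigma_\omega^+/(LV_\omega)\}$, and take the default step otherwise.
2. If $\omega$ is a block with edge $(a,b)$ and depth $j$, a single coordinate may jump. For each $i\in T_\omega$, the jump $b\to a$ has probability $\Delta\alpha_{j,i}$ if $y_i=b$, and the jump $a\to b$ has probability $\Delta\beta_{j,i}$ if $y_i=a$.
3. With the remaining probability, take the default step.

The *default step* lowers $k$ by one if $\omega=o$, and does nothing if $\omega$ is a block.

**Routing.** Choose one of the following, with probability proportional to its weight.

1. With weight $\hat\sigma_\omega^-$, change to moving mode and take the default step.
2. With weight $\hat A_\omega^+$, replace $\omega$ by its parent.
3. For each child $\omega'$, with weight $\hat A_{\omega'}^-$, replace $\omega$ by $\omega'$. If $\omega'$ is a leaf $(e,i)$, instead keep $\omega$ and switch $y_i$ between the two ends of $e$.

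Since $\hat A_\omega=\hat\sigma_\omega+\sum_{\omega'}\hat A_{\omega'}$, the total weight is

$$D_\omega:=\hat\sigma_\omega^-+\hat A_\omega^++\sum_{\omega'}\hat A_{\omega'}^-=\hat\sigma_\omega^++\hat A_\omega^-+\sum_{\omega'}\hat A_{\omega'}^+.\tag{5}$$

If $D_\omega=0$, the sampler halts with an arbitrary output.

By Eq. (4), a routing step needs at most $J+1$ evaluations: one at $y$, and one at the probe of each block on the path from the root to $\omega$. These also give the rates of $\omega$. By (P1), the rates and $V_\omega$ stay fixed while the sampler is moving. Hence a moving step needs an evaluation only in its first case.

### 3.3 Analysis

*Proof.* [Theorem 1] Since $Q$ is irreducible, we can choose $1\le\tau=O(\log(d/\varepsilon))$ so that $p_{t_0+\tau}$ is within $\varepsilon/16$ of $\pi^{\otimes d}$ for every $p$. We take $n\Delta=\tau$, and may assume $\Delta,\eta\le1/d$. Write

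$$\langle f\rangle=\Delta\sum_{k=1}^nE\,f(t_k,Y^{t_k}),$$

where the expectation includes the random words and maps.

**Step 1: the size of the decomposition.** We claim that, for each edge and each $0\le j\le J$,

$$\Big\langle\sum_i(\rho_{j,i}-\rho_i)^2\Big\rangle\lesssim\tau dN^{-j}.\tag{6}$$

For $j=0$, this follows from $\rho_i\le1/\kappa$. For $j\ge1$ and $i\in T_\omega$, the difference $|\rho_{j,i}-\rho_i|$ is at most $2\kappa^{-2}$ times

$$\big\|\hat s_i^{t+H}(\cdot\mid z_\omega)-s_i^{t+H}(\cdot\mid z_\omega)\big\|_\infty+\big\|s_i^{t+H}(\cdot\mid z_\omega)-s_i^t(\cdot\mid y)\big\|_\infty .$$

By (P2), each of the $N^j$ probes has law $p_{t+H}$. The squares of the first term therefore contribute at most $\tau N^j\eta\lesssim\tau dN^{-j}$. The second term does not depend on the $i$th coordinate of the probe. By (P2) and Lemma 1, its squares contribute at most $d\,(2m(H+\Delta)+2\tau H^2)\lesssim\tau dN^{-j}$. This proves Eq. (6).

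Now sum $V_\omega$ over the $N^j$ blocks with a given edge and depth $j$. Eqs. (3) and (6) and the Cauchy–Schwarz inequality give

$$\Big\langle\sum_\omega V_\omega\Big\rangle\le(\tau N^j)^{1/2}\Big\langle\sum_\omega V_\omega^2\Big\rangle^{1/2}\lesssim(\tau N^j)^{1/2}\big(\tau dN^{-(j-1)}\big)^{1/2}=\tau\sqrt{Nd}.$$

For a leaf, $|\sigma_{(e,i)}|\lesssim|\rho_{J,i}-\rho_i|$. Since $N^J\ge d$, Eq. (6) gives $\langle\sum_i|\sigma_{(e,i)}|\rangle\lesssim\tau\sqrt d$. Adding the root, we obtain a number $W\ge1$, independent of $p$ and $\Delta$, such that

$$\Big\langle\sum_{\text{internal}}V_\omega+\sum_{\text{leaves}}|\sigma_\omega|\Big\rangle\le W\lesssim\tau\sqrt{Nd}.\tag{7}$$

By Eqs. (1) and (3), replacing $s_i$ by $\hat s_i$ changes each term $F_{e,i}$ by $\lesssim\|\hat s_i-s_i\|_\infty$. Hence

$$\mathcal E:=\Big\langle\sum_{\text{all nodes}}|\hat\sigma_\omega-\sigma_\omega|\Big\rangle\lesssim\tau\sqrt{d\eta}.\tag{8}$$

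Set $L=\sqrt{2\log(16W/\varepsilon)}\lesssim\sqrt{\log(d/\varepsilon)}$. Choose $\Delta$ so small that $2\tau\Delta d^2\le\varepsilon/16$, and that the probabilities in the first two moving cases sum to at most one. That sum is $\lesssim\Delta Ld$, so $1/\Delta$ can be polynomial in $d$, $1/\varepsilon$ and $\kappa^{-J}$.

**Step 2: balance.** Fix the words and maps, so that the sampler is a finite Markov chain. Define a measure $\mu$ as follows. For $1\le k\le n$, the state $(k,y,\omega)$ has mass $p_{t_k}(y)$ in moving mode and mass $\Delta p_{t_k}(y)D_\omega$ in routing mode. The output state $(0,y,o)$ has mass $p_{t_0}(y)$.

Under $\mu$, the flow along each routing option is $\Delta p_{t_k}(y)$ times its weight. The flow from moving mode to routing mode is $\Delta p_{t_k}(y)\min\{\hat\sigma_\omega^+,LV_\omega\}$. Put

$$R_\omega=\sigma_\omega-\min\{\hat\sigma_\omega^+,LV_\omega\}+\hat\sigma_\omega^-=\sigma_\omega-\hat\sigma_\omega+(\hat\sigma_\omega-LV_\omega)^+.$$

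Then

$$R_\omega^+\le2|\hat\sigma_\omega-\sigma_\omega|+(\sigma_\omega-LV_\omega)^+.\tag{9}$$

We compare the inflow with $\mu$ at each kind of state.

*Moving at a block.* By (P1) and Eq. (1), the jumps bring a net inflow of $\Delta p_{t_k}\sigma_\omega$. Counting also the changes of mode, the inflow minus $\mu$ equals $\Delta p_{t_k}R_\omega$.

*Moving at the root.* At $k=n$, the inflow is the initial law, which contributes at most $\varepsilon/16$ to the defect. For $1\le k\le n$, Eq. (2) shows that the inflow to $(k-1,y,o)$ is

$$p_{t_k}\big(1-\Delta\min\{\hat\sigma_o^+,LV_o\}+\Delta\hat\sigma_o^-\big)=p_{t_k}-\Delta\,\partial_tp_{t_k}+\Delta p_{t_k}R_o .$$

The product chain jumps at total rate at most $d$, so $\|\partial_t^2p_t\|_1\le4d^2$. Thus $p_{t_k}-\Delta\partial_tp_{t_k}$ is within $2\Delta^2d^2$ of $p_{t_{k-1}}$ in $\ell_1$.

*Routing.* We use the second expression in Eq. (5). The inflow from moving mode is at most $\Delta p_{t_k}\hat\sigma_\omega^+$. The inflow from the parent is $\Delta p_{t_k}\hat A_\omega^-$, and that from an internal child $\omega'$ is $\Delta p_{t_k}\hat A_{\omega'}^+$. None of these exceeds its term in Eq. (5).

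It remains to treat a leaf child $\omega'=(e,i)$. If $y_i$ is not an end of $e$, both its inflow and its term vanish. Otherwise, let $y'$ be $y$ with coordinate $i$ switched. The inflow is $\Delta p_{t_k}(y')\hat\sigma_{\omega'}(y')^-$, and the corresponding term of $\mu$ is $\Delta p_{t_k}(y)\hat\sigma_{\omega'}(y)^+$. By (P1) and Eq. (1),

$$p_{t_k}(y')\sigma_{\omega'}(y')=-p_{t_k}(y)\sigma_{\omega'}(y).$$

So the two quantities would agree without hats. Summed over $y$, they differ by at most $2\Delta E|\hat\sigma_{\omega'}-\sigma_{\omega'}|$.

Add these contributions and average over the words and maps. By Lemma 2 and Eqs. (7)–(9), the expected defect is at most

$$\frac\varepsilon{16}+2\tau\Delta d^2+2\mathcal E+\exp(-L^2/2)\,W\le\frac\varepsilon4,$$

where $2\mathcal E\le\varepsilon/16$ follows from the assumption on $\eta$ when $C$ is large enough.

**Step 3: cost and output.** Apply Lemma 3 for each choice of words and maps. Overall, the run is marked with probability at most $\varepsilon/4$. Since $\mu$ has finite mass, an unmarked run halts almost surely. It cannot halt in routing mode, because $\mu=0$ wherever $D_\omega=0$. It outputs each $y$ with probability at most $p_{t_0}(y)$.

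Each node has at most $J+1$ non-root ancestors, counting itself. Therefore $\sum_{\text{internal}}D_\omega\le(J+2)\sum_{\text{all nodes}}|\hat\sigma_\omega|$. By Lemma 2 and Eqs. (7) and (8), the expected number of evaluations before marking is at most

$$\Big\langle\sum_{\text{internal}}\big(LV_\omega+(J+1)D_\omega\big)\Big\rangle\le B:=LW+(J+2)^2(W+1).$$

Halt the sampler, with an arbitrary output, if it is about to exceed $4B/\varepsilon$ evaluations. By Markov's inequality, the probability that a run is unmarked and is halted in this way is at most $\varepsilon/4$.

The output law thus contains a measure of mass at least $1-\varepsilon/2$ that is pointwise at most $p_{t_0}$. This gives the bound on total variation. The expected number of evaluations is at most $B+(\varepsilon/4)(4B/\varepsilon)=2B$, and

$$B\lesssim L\tau\sqrt{Nd}\lesssim d^{\frac12+\frac1{2J}}\log^{3/2}(d/\varepsilon).\qquad\square$$

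Several points about Theorem 1 deserve comment.

1. The exponent comes from a cancellation. Hiding a fraction $H$ of the coordinates costs a total squared prediction error of order $dH$, and there are about $1/H$ blocks of that size. By Lemma 2, their joint cost is of order $\sqrt{(1/H)\cdot dH}=\sqrt d$, whatever $H$ is.

2. Lemma 1 plays the part that the decrease of KL divergence plays in the scale space of [Lyu09]. A bounded monotone quantity pays for all changes of the score, so the data need no regularity.

3. The balance equations in Step 2 hold however poor the predictions $\rho_{j,i}$ are. A wrong prediction is corrected at the next depth, at the price of more evaluations.

4. Irreducibility gives $\kappa\ge c\,t_0^{m-1}$ for some $c=c(Q)>0$. With $J=\lceil(\log d/\log(1/\kappa))^{1/2}\rceil$, the cost remains $d^{1/2+o(1)}$ whenever $t_0=d^{-o(1)}$ and $1/\varepsilon$ is polynomial in $d$.

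## 4 Lower Bounds for General Kernels

In this section, $(K_t)$ is any family of channels from $\mathcal A$ to a finite set, applied independently to the coordinates. It need not be a semigroup, and $K_{t_0}$ may be noiseless. Fix two symbols $0,1\in\mathcal A$.

**Definition 2.** *Let $X$ be uniform on $\{0,1\}$, and let $Y\sim K_t(X,\cdot)$ have law $\bar K_t$. Put*

$$\iota_t(x,y)=\log\frac{K_t(x,y)}{\bar K_t(y)},\qquad\bar\iota_t(y)=E[\iota_t(X,Y)\mid Y=y]\in[0,\log2].$$

*The* conditional dispersion *of the family is $v=\sup_tE\big(\iota_t(X,Y)-\bar\iota_t(Y)\big)^2$.*

We set $\bar\iota_t=0$ at impossible outputs. Let $\gamma\le1/2$ be the smaller of the two posterior probabilities of $X$ given $Y$. The expectation defining $v$ then equals

$$E\Big[\gamma(1-\gamma)\log^2\frac{1-\gamma}{\gamma}\Big],\tag{10}$$

which is at most 1.

**Theorem 2.** *Fix $c_0,I>0$, and suppose that $E\,\iota_{t_0}(X,Y)\ge I$. Suppose a sampler has output within $1/2$ of $p_{t_0}$ in total variation, for every $p$ and every $d^{-c_0}$-accurate score model. Then, for all large $d$, its expected number of evaluations on some instance is at least*

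$$\frac{c\,d}{\sqrt{vd\log d}+\log^2d},$$

*where $c>0$ depends only on $c_0$ and $I$.*

The proof uses a random code of unknown size, whose score is informative only in a narrow window of scales. This idea comes from [XP26, CW26]. Here we locate the window by $\bar\iota_t(y)$, which handles all kernels at once.

*Proof.* Extend $\iota_t$ and $\bar\iota_t$ to vectors by summing over coordinates, and let $\bar p_t=\bar K_t^{\otimes d}$. Put $\eta=d^{-c_0}$, $\lambda=\eta/d^4$ and $\ell=\log(d/\lambda)$. We first show that, for $X$ uniform on $\{0,1\}^d$ and every $t$,

$$\Pr\big(|\iota_t(X,Y)-\bar\iota_t(Y)|>w\big)\le2\lambda,\qquad\text{for some }w=O\big(\sqrt{vd\ell}+\ell^2\big).\tag{11}$$

The coordinates with $\gamma\ge\lambda/d$ contribute independent centered terms, each bounded by $\ell$ and of variance at most $v$. Bernstein's inequality controls their sum, except with probability $\lambda$. With probability at least $1-\lambda$, every other coordinate carries the likelier input. Each of those then contributes at most $\gamma\log(1/\gamma)\le\lambda\ell/d$. This proves Eq. (11). We take $w\ge2\ell$ to be a multiple of $\log2$.

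**The instance.** Let $R=\lfloor dI/(14w)\rfloor$, and draw $h$ uniformly from $\{7w,14w,\dots,7Rw\}$. Let $p$ be the empirical distribution of $\exp(h)$ independent uniform points of $\{0,1\}^d$. The score model returns the singletons of $\bar p_t$, except that it returns those of $p_t$ when

$$\text{(a)}\ \ |\bar\iota_t(y)-h|\le3w\qquad\text{or}\qquad\text{(b)}\ \ p_t(y)>\bar p_t(y)/\lambda.$$

Conditionals on null events are defined arbitrarily.

**Accuracy.** Fix $t$ and $h$, and average over the code. The codeword $X$ that generates $Y$ is then uniform, and

$$p_t(Y)/\bar p_t(Y)\ge\exp(\iota_t(X,Y)-h).\tag{12}$$

If $\bar\iota_t(Y)>h+3w$ and (b) fails, then $\iota_t(X,Y)\le h+w$. By Eq. (11), this has probability at most $2\lambda$, so it contributes at most $4d\lambda$ to the expected loss.

For the region $\bar\iota_t<h-3w$, split $p_t(y)=p'(y)+p''(y)$, where $p'$ collects the codewords $x$ with $\iota_t(x,y)\le h-w$. Independence of the codewords gives $\operatorname{Var}p'(y)\le\exp(-w)\bar p_t(y)^2$. Let $S=\{y:\bar\iota_t(y)\le h-2w\}$. Eq. (11) gives $E\,p''(S)\le2\lambda$. Since $E\,p_t=\bar p_t$,

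$$E\sum_{y\in S}|p_t(y)-\bar p_t(y)|\le\exp(-w/2)+4\lambda\le5\lambda.$$

Call the set obtained by varying one coordinate of a point a *line*. Every line $\Lambda$ that meets $\{\bar\iota_t<h-3w\}$ lies in $S$, and

$$p_t(\Lambda)\,\big\|p_t(\cdot\mid\Lambda)-\bar p_t(\cdot\mid\Lambda)\big\|_1\le2\sum_{y\in\Lambda}|p_t(y)-\bar p_t(y)|.$$

For probability vectors, squared $\ell_2$ distance is at most $\ell_1$ distance. So this region contributes at most $10d\lambda$.

By Markov's inequality, the loss at a fixed $t$ exceeds $\eta$ with probability at most $14/d^3$. At any such $t$, let the model return the singletons of $p_t$ everywhere, and call this case (c). The model is now $\eta$-accurate at all scales.

**Indistinguishability.** Suppose the sampler makes at most $R/50$ evaluations in expectation on every instance. Run it on the singletons of $\bar p_t$ for at most $R/5$ evaluations. This reference run is independent of $h$ and of the code. Each of its queries falls in case (a) with probability at most $1/R$, in case (b) with probability at most $\lambda$, and in case (c) with probability at most $14/d^3$. The real run exceeds $R/5$ evaluations with probability at most $1/10$. With shared randomness, the two runs therefore have the same output with probability at least $7/10-o(1)$.

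Let $G=\{y:p_{t_0}(y)>\bar p_{t_0}(y)/\lambda\}$. The reference output lies in $G$ with probability at most $\lambda$, so the real output does so with probability at most $3/10+o(1)$. On the other hand, $\iota_{t_0}(X,Y)$ has mean at least $dI$ and variance $O(d)$, while $h\le dI/2$. By Eq. (12) and Chebyshev's inequality, $E\,p_{t_0}(G)=1-o(1)$. Some instance thus has total variation error at least $7/10-o(1)$, a contradiction. $\square$

We apply the theorem to three families of kernels.

**Irreducible kernels.** Since $v\le1$, every family covered by Theorem 2 needs $\Omega(\sqrt{d/\log d})$ evaluations. In the setting of Theorem 1 with fixed $t_0$, the matrix $K_{t_0}$ is invertible. Its rows are therefore distinct, and we may take $I>0$. So the optimal number of evaluations is $d^{1/2+o(1)}$ for every irreducible $Q$.

**Masking.** Here each symbol is either kept or erased. Then $\gamma\in\{0,1/2\}$ and $v=0$, so $\Omega(d/\log^2d)$ evaluations are needed. A nearly linear lower bound for masking was already known; see [CW26] and the discussion in [Set26].

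**Uniform noise on $m$ symbols.** Here each symbol is replaced by a uniform one with some probability $\theta$. Outputs outside $\{0,1\}$ have $\gamma=1/2$. With $x=\theta/m$, Eq. (10) is therefore at most $x\log^2(1/x)=O(m^{-1}\log^2m)$. Sampling $p$ then needs

$$\Omega\big(\min\{\sqrt{md},\,d\}/\log^2d\big)$$

evaluations. When $m\ge d$, uniform noise needs nearly $d$ evaluations, as masking does.

## 5 Sampling Noiseless Data over Any Alphabet

Theorem 1 stops at a positive scale, and its constant depends on the alphabet. An encoding of the data before training removes both restrictions.

Write each symbol with $\lceil\log_2m\rceil$ bits, and repeat each bit

$$g=\big\lceil8\log\big(2d\lceil\log_2m\rceil/\varepsilon\big)\big\rceil$$

times. The encoded data lie in $\{0,1\}^{d'}$, where $d'=dg\lceil\log_2m\rceil$. Let each bit flip at rate $1/2$.

**Corollary 1.** *There is an absolute constant $C$ such that the following holds for every distribution $p$ on $\mathcal A^d$ and every $\varepsilon\in(0,1/2]$. Given an $(\varepsilon/d')^C$-accurate score model for the encoded data, one can sample within $\varepsilon$ of $p$ in total variation, with*

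$$\sqrt{d'}\,\exp\!\big(O(\sqrt{\log d'})\big)\,\log^{3/2}(d'/\varepsilon)$$

*evaluations in expectation. This is $d^{1/2+o(1)}$ when $m$ and $1/\varepsilon$ are polynomial in $d$.*

*Proof.* At $t_0=\log2$, each bit differs from its original value with probability $1/4$. Use Theorem 1 to sample at this scale with error $\varepsilon/2$, and decode each group of $g$ bits by majority. Under the exact noisy law, Hoeffding's inequality shows that a group is decoded wrongly with probability at most $\exp(-g/8)$. A union bound adds at most $\varepsilon/2$ to the error. $\square$

The exponent is optimal for this scheme too. Encoding followed by bit flips is a channel on each original symbol, so Theorem 2 applies. Its proof also covers a model that reports the singletons of individual bits. One takes lines along bits, and the expected loss becomes at most $14d'\lambda$, which suffices when $d'\le d^2$.

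### 5.1 Relation with Other Samplers

Uniformization [CY24] simulates the reverse chain exactly, with at least one evaluation per jump. Tau-leaping [CBD+22, DHW26] freezes the score during a time step, and its guarantee needs steps short enough that freezing causes little error. Our sampler also freezes rates, but chooses them so that their own jumps cannot change them. Any resulting imbalance is passed to another block.

Passing an imbalance to another direction of motion is the principle of lifted Markov chains [DHN00] and event-chain Monte Carlo [BKW09]. The occasional score checks are a form of thinning [LS79]. The telescoping sum is in the spirit of multilevel Monte Carlo [Gil08], and Lemma 1 is a martingale argument of the kind used in the pinning lemma [Mon08]. Autospeculation [ABC+25] also uses a hierarchy of product approximations to reach a square-root bound. It counts parallel rounds, each of which may contain many queries, whereas Theorem 1 counts every evaluation. The new ingredients here are the nested probes, which make Lemma 2 applicable at every depth, and Eq. (4), which makes routing cheap.

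## 6 Conclusion

We have shown that $d^{1/2+o(1)}$ evaluations of the generalized score suffice to sample arbitrary discrete data, and that no coordinatewise kernel has a smaller exponent. The choice of kernel matters. Bit flips on a repetition code attain the optimal exponent, while masking and uniform noise on a large alphabet need nearly $d$ evaluations.

Three questions remain open. First, a factor $\exp(O(\sqrt{\log d}))$ separates our upper and lower bounds. It comes from the growth of the rates in Eq. (3). Second, our noiseless guarantee uses an encoding. Without one, we obtain the exponent $1/2$ only down to scales $t_0=d^{-o(1)}$, and we have not proved it for $t_0=0$. Third, the sampler assumes inverse-polynomial accuracy. For Gaussian noise there is a necessary trade-off between accuracy and the number of evaluations [WZ26], and it would be useful to know its discrete counterpart.

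## Appendix

*Proof.* [Lemma 1] Let $Y^t_{-i}$ be $Y^t$ without its $i$th coordinate, and let $c^t$ be the conditional law of $X_i$ given $Y^t_{-i}$, viewed as a row vector. Then $s_i^t(\cdot\mid Y^t)=c^tK_t$.

The sequence $X_i\to Y^t_{-i}\to Y^{t+H}_{-i}$ is a Markov chain, so $c^{t+H}=E[c^t\mid Y_{-i}^{t+H}]$. Hence $f(t)=E\|c^t\|_2^2\in[0,1]$ is nonincreasing, and

$$E\|c^t-c^{t+H}\|_2^2=f(t)-f(t+H).$$

A coordinate jumps within time $H$ with probability at most $H$, so the entries of $K_t$ and $K_{t+H}$ differ by at most $H$. Therefore

$$\|c^tK_t-c^{t+H}K_{t+H}\|_\infty^2\le2m\|c^t-c^{t+H}\|_2^2+2H^2.$$

Finally, round $H$ up to a multiple of $\Delta$ and telescope. This gives

$$\Delta\sum_k\big(f(t_k)-f(t_k+H)\big)\le\Delta\lceil H/\Delta\rceil\le H+\Delta.\qquad\square$$

*Proof.* [Lemma 2] Write $Y=Y^t$, and let $c^t$ be as in the previous proof. By Bayes' rule, $\Pr(X_i=x\mid Y)=c^t(x)K_t(x,Y_i)/s_i(Y_i)$. So, for every symbol $a'$,

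$$E\Big[\frac{K_t(X_i,a')}{K_t(X_i,Y_i)}\,\Big|\,Y\Big]=\frac{s_i(a')}{s_i(Y_i)}.$$

It follows that $\sigma=E[Z\mid Y]$, where $Z=\sum_{i\in T}\zeta_i$ and

$$\zeta_i=\big(1_{\{Y_i=a\}}-1_{\{Y_i=b\}}\big)\frac{\alpha_iK_t(X_i,b)-\beta_iK_t(X_i,a)}{K_t(X_i,Y_i)}.$$

Condition on $X$, on $Y_l$ for $l\notin T$, and on $\phi_e(Y_l)$ for $l\in T$. This fixes all the rates and $V$, and leaves the $\zeta_i$ independent. If $Y_i\notin\{a,b\}$, then $\zeta_i=0$. Otherwise $Y_i$ equals $a$ or $b$ with probabilities proportional to $K_t(X_i,a)$ and $K_t(X_i,b)$, so $\zeta_i$ has mean zero. Also, $|\zeta_i|\le(\alpha_i+\beta_i)/\kappa$.

Thus, conditionally, $EZ^2\le V^2$. If $V>0$, Hoeffding's inequality gives

$$E(Z-LV)^+\le\int_{LV}^\infty\exp\!\big(-x^2/(2V^2)\big)\,dx\le V\exp(-L^2/2).$$

If $V=0$, then $Z=0$. Since $V$ is a function of $Y$, Jensen's inequality transfers both bounds from $Z$ to $\sigma$.

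For $\partial_tp_t/p_t$, use Eq. (2), and let $\zeta_i$ be the sum over all edges of the expression above, with $(\alpha_i,\beta_i)=(0,q_e)$. Given $X$, these variables are independent, centered and bounded by $1/\kappa$. The same argument applies. $\square$

*Proof.* [Lemma 3] Let $g=\nu+\mu P$ and $\theta(v)=\min\{1,\mu(v)/g(v)\}$, with $\theta(v)=1$ if $g(v)=0$. On each arrival at a state $v$, including the initial one, mark the run with probability $1-\theta(v)$.

Let $\mu_n(v)$ be the expected number of unmarked visits to $v$ up to step $n$, with $\mu_{-1}=0$. Then $\mu_n=\theta\cdot(\nu+\mu_{n-1}P)$, where the product is pointwise. By induction, $\mu_n\le\theta g\le\mu$. The expected number of arrivals at $v$ by runs not yet marked is therefore at most $g(v)$. So the probability of marking is at most

$$\sum_v(1-\theta(v))g(v)=\sum_v(g-\mu)(v)^+.\qquad\square$$

## References

[ABC+25] N. Anari et al. Parallel sampling via autospeculation. Preprint, 2025.

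[AJH+21] J. Austin, D. Johnson, J. Ho, D. Tarlow and R. van den Berg. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.

[BKW09] E. Bernard, W. Krauth and D. Wilson. Event-chain Monte Carlo algorithms for hard-sphere systems. *Physical Review E*, 2009.

[CBD+22] A. Campbell et al. A continuous time framework for discrete denoising models. NeurIPS, 2022.

[CW26] S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.

[CY24] H. Chen and L. Ying. Convergence analysis of discrete diffusion model: exact implementation through uniformization. Preprint, 2024.

[DHN00] P. Diaconis, S. Holmes and R. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability*, 2000.

[DHW26] D. Dmitriev, Z. Huang and Y. Wei. Efficient sampling with discrete diffusion models: sharp and adaptive guarantees. arXiv:2602.15008.

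[Gil08] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[Hyv05] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

[LME24] A. Lou, C. Meng and S. Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. ICML, 2024.

[LS79] P. Lewis and G. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Research Logistics Quarterly*, 1979.

[Lyu09] S. Lyu. Interpretation and generalization of score matching. UAI, 2009; posted on arXiv in 2012.

[Mon08] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[Set26] Settling the query complexity of diffusion model sampling. arXiv:2612.31494.

[SYD+23] H. Sun, L. Yu, B. Dai, D. Schuurmans and H. Dai. Score-based continuous-time discrete diffusion models. ICLR, 2023.

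[WZ26] S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.

[XP26] Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
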